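# ON THE HARDNESS OF ESTIMATING THE NUMBER OF PERCEPTRON CORRECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Novikoff's argument shows that a perceptron with zero threshold and zero initial weights makes at most $B=M/\gamma^2$ corrections, where $M$ is the largest squared length of a training vector and $\gamma$ is the margin. For each small $\varepsilon>0$ we show that it is PSPACE-complete to distinguish two kinds of training set: those on which every training sequence needs at least $(1-\varepsilon)B$ corrections, and those on which every sequence beginning with the first vector needs at most $B^\varepsilon$. This holds for integer vectors written in binary, with the number of vectors and the dimension depending only on $\varepsilon$. If the dimension may grow, the same gap is NP-hard for the best training sequence, even when $B$ is polynomially bounded. For one-parameter families the corresponding question is undecidable. In all these training sets the sum of two of the vectors is already a solution.

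## I INTRODUCTION

This report asks how much can be added to Novikoff's estimate [1] by examining the training set at hand. His proof of the perceptron convergence theorem (see also [2]) uses only two numbers, the margin and the greatest length. In his closing section he observes that error correction constructs a solution $k_1w_1+\dots+k_Nw_N$ whose existence is evident from the geometry, and he suggests that a good choice of correcting vectors will speed the construction. One might therefore hope for an efficiently computable estimate that recognizes the easy training sets, or for an efficient rule that finds a short training sequence when there is one. We show that, under the usual complexity assumptions, neither exists. In the worst case even the constant factor in Novikoff's bound cannot be improved.

That the bound is sometimes attained is well known. An orthonormal set attains it, with as many vectors and dimensions as corrections. (A survey of such bounds is given in [3].) This leaves open whether one can recognize the sets on which the bound is far too large.

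The closest earlier result known to us is that of Chatziafratis, Roughgarden and Wang [4]. They show that online gradient descent for the soft-margin support vector machine, a near relative of the perceptron, can carry out polynomial-space computations. There the dimension grows with the computation, and a prescribed cyclic order of examples drives the simulation. Here the data are separable, the dimension is fixed, the lower bound covers every order, and the resulting gap spans nearly the whole range from $1$ to $B$. Related hardness results are known for symmetric threshold networks [5], for the simplex method [6], and for shortest pivoting paths [7]. The choice of examples so as to hasten an iterative learner is studied in [8]. Accelerated perceptrons [9] change the correction rule and are outside our scope.

Sections II and III state and prove the main theorem. Section IV obtains two more theorems from the same construction. Section V compares the existence of a short solution with its construction.

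## II STATEMENT OF THE THEOREM

A *training set* is a list of vectors $w_1,\dots,w_N$ in $\mathbb R^d$ with positive margin $\gamma$. We write

$$
\gamma=\max_{\|y\|=1}\min_i\,(w_i,y),\qquad M=\max_i\|w_i\|^2,\qquad B=M/\gamma^2 .
$$

The vector $w_i$ is *violated* at $v$ if $(w_i,v)\le 0$, and $v$ is a *solution* if no $w_i$ is violated there. A *run* is a sequence of corrections

$$
v_0=0,\qquad v_n=v_{n-1}+w_{i_n},\qquad (w_{i_n},v_{n-1})\le 0 . \tag{1}
$$

It is *complete* if it ends at a solution. The complete runs are exactly what remains of the training sequences of [1] when the presentations causing no correction are deleted. Novikoff's inequalities $n^2\gamma^2\le\|v_n\|^2\le nM$ show that no run is longer than $B$.

Fix a rational number $\varepsilon$ with $0<\varepsilon<1/2$. Call a training set *admissible* if its coordinates are integers, its squared lengths agree to within a factor $1+\varepsilon$, $B>4$, and $w_1+w_2$ is a solution. Call it *slow* if every complete run has length at least $(1-\varepsilon)B$.

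**Theorem 1:** There are $N$ and $d$, depending only on $\varepsilon$, for which the following promise problem is PSPACE-complete. Given an admissible set of $N$ vectors in $\mathbb Z^d$, written in binary, decide which of these holds:

(a) every complete run that begins with $w_1$ has length at most $B^\varepsilon$;

(b) the set is slow.

**Remarks:**

(1) Case (a) includes the usual cyclic order $w_1,\dots,w_N,w_1,\dots$. Consider any upper bound on the number of corrections in that order which can be computed in polynomial time. Unless P = PSPACE, it is at least $(1-\varepsilon)B$ on infinitely many sets where the true number is at most $B^\varepsilon$. (The number $B$ is itself computable in polynomial time, since $\gamma^2$ is the minimum of a convex quadratic over a simplex.) Similarly, unless NP = PSPACE, no sound and efficiently checkable proof system has polynomial-length proofs of a bound below $(1-\varepsilon)B$ for all sets of kind (a).

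(2) The theorem of [1] allows any initial vector. If we start at $w_1$ instead of $0$, then *every* order makes at most $B^\varepsilon$ corrections in case (a), and every order makes at least $(1-\varepsilon)B-1$ in case (b). From the initial vector $0$ the theorem applies to the cyclic order and to the best order. We make no claim about estimating the worst order from $0$.

(3) In [1] a correction is made when $(w_i,v)\le\theta$. For integer vectors, every $\theta$ in $[0,1)$ gives the same runs as (1). The ratio $\theta/M$ has to be small for a large gap to be possible. Indeed, a complete run of length $n$ with threshold $\theta$ satisfies $\theta^2/\gamma^2<\|v_n\|^2\le(2\theta+M)n$. Hence $n$ is within a factor $(2+M/\theta)^2$ of Novikoff's bound $(2\theta+M)/\gamma^2$.

(4) The proof gives, with no complexity assumption, slow admissible sets with $N$ and $d$ fixed and $B$ arbitrarily large.

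## III PROOF OF THEOREM

A *counter machine* will mean a finite directed graph, possibly with loops and parallel arcs, together with an initial node $q_0$ and an initial counter vector $c^0\in\mathbb Z^r$. Each arc $\alpha$ carries vectors $g_\alpha,\Delta_\alpha\in\mathbb Z^r$. When the counters have the value $c$, the arc is *open* if $(g_\alpha,c)\le0$. A step follows an open arc out of the current node and adds $\Delta_\alpha$ to $c$. A computation *halts* when no open arc leaves the current node. The machine is *deterministic* if no computation ever meets a choice.

By keeping one counter equal to $1$ we can impose the conditions $c_i\le0$ and $c_i\ge1$. Thus ordinary counter machines with zero tests are included.

Let $H(c)$ be the vector with one coordinate $(g_\alpha,c)$ for each arc $\alpha$. Let $A$ be the largest of $1$, $\|H(c^0)\|$ and the numbers $\|H(\Delta_\alpha)\|$.

**Lemma:** There is a constant $K=K(\varepsilon)$ with the following property. From a counter machine and an integer $T\ge KA$ one can construct in polynomial time an admissible training set such that $(T+2)^{1/\varepsilon}\le B\le T^K$ and:

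(i) If the machine has a halting computation of $\tau<T/4$ steps, there is a complete run of length $4\tau+2$. If the machine is also deterministic, every complete run beginning with $w_1$ has this length.

(ii) Every complete run has length either at least $(1-\varepsilon)B$, or exactly $4\tau+2$, where $\tau<T/4$ is the number of steps in some halting computation.

The numbers $N$ and $d$ depend only on $\varepsilon$ and the graph. The coordinates are integer polynomials in $T$ which can be computed from the machine.

We first deduce Theorem 1. Take a polynomial-space Turing machine for a PSPACE-complete language, and make it loop forever instead of rejecting. The standard simulation by counters [10, 11] stores the two halves of the tape as integers. It spends on each Turing step a number of counter steps at most linear in those integers.

We obtain a fixed graph, a polynomial $p$, and a polynomial-time map from words of length $n$ to initial vectors $c^0$. The resulting machine is deterministic. It halts within $2^{p(n)}$ steps if the word is in the language, and otherwise never halts. Choose $T\ge KA$ with $T>4\cdot2^{p(n)}$ and with polynomially many digits. Then (i) gives case (a) for words in the language, and (ii) gives case (b) for the others. The problem lies in PSPACE because the cyclic run can be simulated, $B$ being at most exponential in the input length.

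We now prove the lemma. One group of vectors moves a token along the arcs of the graph, in the manner familiar from vector addition systems. The counters are stored in smaller terms, which decide between arcs. A second group, the *chains*, stays inactive while a properly started simulation is within its time limit. Otherwise the chains force almost $B$ corrections.

*Parameters.* Choose a rational $\rho\in(0,1)$ such that $\sigma=\sqrt{1-\rho^2}$ is rational and $(1+\rho)/2>1-\varepsilon$. Then choose an integer $m$ so large that

$$
(m-1)\frac{1-\rho}{2}>(1-\varepsilon)\Gamma,\qquad\text{where}\quad \Gamma=1+(m-1)\frac{1-\rho}{1+\rho}. \tag{2}
$$

Put

$$
L=\lceil1/\varepsilon\rceil\ge3,\qquad \eta=T^{-2},\qquad \delta=\eta^L,\qquad \mu=\delta^3 .
$$

Constants in $O(\cdot)$ depend only on $\varepsilon$. By taking $K$ large we may assume that $1/T$ and $A/T$ are below any positive constant depending only on $\varepsilon$.

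*The vectors.* All the basic vectors introduced below are mutually orthogonal. Three of them are unit vectors $o,\ell,f$.

There are $m$ chains. Each has its own unit vectors $e_j,\xi_j$ and its own vectors $f_j$ of squared length $3/4$, for $1\le j\le m$. (Each $f_j$ consists of three coordinates equal to $1/2$.) Within a chain put

$$
z_1=\delta\xi_1,\qquad z_j=\rho z_{j-1}+\sigma\delta\xi_j,\qquad\text{so that}\quad (z_i,z_j)=\delta^2\rho^{|i-j|}.
$$

The training vectors of the chain are the *pairs* $a_j^\pm$ and the *triggers* $t_j$:

$$
\begin{aligned}
a_j^\pm&=z_j\pm e_j+\mu\ell &&(1\le j\le m),\\
t_1&=\tfrac12e_1+f_1+\tfrac43\eta\left(\tfrac12-\eta\right)(f_2+\dots+f_m),\\
t_j&=\tfrac12e_j+f_j-\eta z_{j-1}+\mu\ell &&(2\le j\le m).
\end{aligned} \tag{3}
$$

Let $F$ be the sum of the vectors $f_1$ of all the chains.

Next, divide every arc $\alpha$ of the machine into two *half-arcs* by inserting a midpoint. Give every node $q$, original or inserted, a unit vector $[q]$. Regard $H(c)$ as the vector whose coordinate at the midpoint of $\alpha$ is $(g_\alpha,c)$.

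Give each half-arc $s$, from $q$ to $q'$, a new unit vector $e_s$, and write $\partial_s=[q']-[q]$. If $s$ is the first half of $\alpha$, put $\Delta_s=0$ and $b_s=2-\eta$. If it is the second half, put $\Delta_s=\Delta_\alpha$ and $b_s=3/2$. The *machine vectors* are

$$
u_s\pm e_s,\qquad\text{where}\quad u_s=\eta\,\partial_s+\eta^2\bigl(H(\Delta_s)+b_s\,o\bigr)-\mu F. \tag{4}
$$

The remaining training vectors are

$$
w_1=o+\mu\ell+T\mu F,\qquad w_2=f+\eta o,\qquad w_3=f+2\eta[q_0]+2\eta^2H(c^0). \tag{5}
$$

A common rescaling changes neither the runs nor $B$. Multiplication by $T^{6L}$ and by a suitable integer depending on $\varepsilon$ turns all coordinates into integer polynomials in $T$. We work with the vectors before this rescaling.

*Admissibility and the size of $B$.* Each training vector is a unit vector plus an orthogonal part of length $O(\eta)$. The squared lengths therefore lie between $1$ and $1+O(\eta^2)$. From (3), (4) and (5),

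$$
(w_1,w_3)=0,\qquad (w_1,w)>0\quad\text{for every other training vector } w. \tag{6}
$$

For a machine vector the product in (6) is $\eta^2b_s-\frac34mT\mu^2$. Also, $w_2$ has a nonnegative product with every training vector, and $(w_2,w_3)=1$. Hence $w_1+w_2$ is a solution.

For each chain let

$$
y'=\delta^{-1}\Bigl(\xi_1+\frac{1-\rho}{\sigma}(\xi_2+\dots+\xi_m)\Bigr).
$$

Then $(z_j,y')=1$ for all $j$, and $\|y'\|^2=\Gamma\delta^{-2}$. Let

$$
Y=\eta^{-2}o+f+\sum_{\text{chains}}\bigl(y'+2f_1+\dots+2f_m\bigr).
$$

The product of $Y$ with a member of a pair is $1$. With a trigger it is at least $\frac32-\eta$, with a machine vector it is $b_s-\frac32m\mu$, and with $w_1,w_2,w_3$ it is at least $1$. Thus

$$
\gamma^{-2}\le\|Y\|^2=m\Gamma\delta^{-2}+\eta^{-4}+1+3m^2.
$$

In the other direction, $\gamma^2\le\|\frac12(a_1^++a_1^-)\|^2\le2\delta^2$. Since $L\ge3$, we obtain

$$
\tfrac12\delta^{-2}\le B\le(1+O(\eta))\,m\Gamma\delta^{-2}. \tag{7}
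$$

As $\delta^{-2}=T^{4L}$, this proves admissibility and the stated bounds on $B$.

*Runs that use $w_1$.* By (6), only $w_3$ can precede $w_1$ in a run, and it cannot do so twice. In particular $w_1$ is used at most once. If $w_1$ comes first, then $w_3$ is the only violated vector and must come next. So every complete run that uses $w_1$ has $v_2=w_1+w_3$.

Suppose that these two corrections have been followed by $n<T$ machine vectors and by nothing else. Then

$$
v=f+\mu\ell+(1+\beta\eta^2)\,o+(T-n)\mu F+\eta P+\eta^2h+\sum_sx_se_s . \tag{8}
$$

Here $\beta=\sum b_s$, $P=2[q_0]+\sum\partial_s$ and $h=2H(c^0)+\sum H(\Delta_s)$, these three sums being over the $n$ corrections. Thus $0\le\beta\le2T$ and $\eta\|h\|\le2A/T$.

Say that the token is *at rest* at $q$ if $P=2[q]$ and all $x_s$ vanish. Say that it is *in transit* on a half-arc $s$ from $q$ to $q'$ if $P=[q]+[q']$, $x_s=\pm1$, and the other $x$'s vanish. Initially it is at rest at $q_0$. We determine the violated vectors in these two situations.

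Only machine vectors can be violated. The products of $v$ with $w_1$ and $w_2$ are positive, and $(w_3,v)=1+O(\eta^2)$. Each first trigger has product $\frac34(T-n)\mu>0$, and every other chain vector has product $\mu^2>0$.

For a half-arc $s$, equations (4) and (8) give

$$
\eta^{-2}(u_s,v)=b_s+\bigl(\partial_s+\eta H(\Delta_s),\,P+\eta h\bigr)+R, \tag{9}
$$

where

$$
R=b_s\beta\eta^2-\tfrac34m(T-n)\mu^2\eta^{-2},\qquad |R|\le(4+m)T\eta^2<\eta/2 .
$$

Since $A/T$ is small, the right side of (9) differs from $b_s+(\partial_s,P)$ by less than $1/4$. In particular $|(u_s,v)|<1$.

Suppose the token is in transit on $s$. Every half-arc $s'$ has $(\partial_{s'},P)\ge-1$, so $(u_{s'},v)>0$. The only violated vector is therefore $u_s-x_se_s$. Adding it brings the token to rest at the end of $s$.

Suppose the token is at rest at $q$. A half-arc that does not leave $q$ has $(\partial_s,P)\ge0$, and its vectors are not violated. A half-arc that leaves $q$ has $(\partial_s,P)=-2$, and there are two cases.

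- If $q$ is a midpoint, then $b_s=3/2$ and both vectors $u_s\pm e_s$ are violated.
- If $q$ is an original node, then $s$ is the first half of some arc $\alpha$. Moreover $h=2H(c)$, where $c$ is $c^0$ plus the increments of the arcs traversed so far. The right side of (9) is $\eta\,(2(g_\alpha,c)-1)+R$. So the vectors $u_s\pm e_s$ are violated exactly when $\alpha$ is open.

Adding either of the vectors $u_s\pm e_s$ puts the token in transit on $s$.

By induction, as long as $n<T$, the possible continuations of the run are exactly the computations of the machine, with four corrections to a step. The run is complete exactly when the computation halts. This proves (i). It also proves (ii), except for complete runs that omit $w_1$ or contain at least $T$ corrections by machine vectors.

*The remaining runs.* Fix a complete run of one of these two kinds. Call the chain vectors other than the first triggers *locked*; they are the chain vectors with a component along $\ell$. Set aside the chain that supplies the first locked vector of the run, if there is one, and consider any other chain.

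At each moment write

$$
\lambda=\mu(\ell,v),\qquad x_j=(e_j,v),\qquad p_j=(z_j,v),
$$

and let $k_j$ be the number of uses of $t_j$ so far. From (3),

$$
(a_j^\pm,v)=p_j\pm x_j+\lambda, \tag{10}
$$

$$
(t_j,v)=\tfrac12x_j+\tfrac34k_j+\eta\left[\left(\tfrac12-\eta\right)k_1-p_{j-1}\right]+\lambda\qquad(j\ge2). \tag{11}
$$

No training vector has a negative component along $\ell$. Hence $\lambda>0$ whenever a locked vector of our chain is about to be used. The whole run has at most $B=O(\delta^{-2})$ corrections, so at all times

$$
0\le\lambda\le\mu^2B<\eta^2/2,\qquad |p_j|\le\delta^2B=O(1),\qquad (t_1,v)\ge\tfrac12x_1+\tfrac34k_1-O(\delta). \tag{12}
$$

Until some vector of our chain has been used, its locked vectors have product $\lambda$ with $v$, so none of them can be the first. During this time $(t_1,v)=\frac34\mu(\kappa T-n)$, where $\kappa\le1$ counts the uses of $w_1$ and $n$ those of machine vectors. At the end of our run $\kappa T-n\le0$. Since the run is complete, the chain must be entered, and it is entered through $t_1$.

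We claim that the triggers are used in order, once each. Let *stage $j$* last from the use of $t_j$ until the next use of a trigger of this chain, or until the end of the run. We show that throughout stage $j$:

(S1) $k_i=1$ and $x_i=\pm\frac12$ for $i\le j$, and no vector of the chain with index greater than $j$ has been used.

(S2) The component of $v$ in the span of the $z_i$ is a nonnegative combination of $z_1,\dots,z_j$. Consequently all $p_i\ge0$, and $p_i=\rho^{i-j}p_j$ for $i\ge j$.

(S3) $p_j\le\frac12+3m\eta$.

These statements hold just after $t_1$ is used, and vectors outside the chain do not affect them. Suppose they have held so far and that the current stage is $j$. For small $\eta$,

$$
\rho\left(\tfrac12+3m\eta\right)<\tfrac12-\eta. \tag{13}
$$

A trigger $t_i$ with $i\le j$ has product at least $\frac12-O(\eta)$, by (11) and (12). A trigger with $i\ge j+2$ has positive product, by (11), (S2), (S3) and (13). A vector $a_i^\pm$ with $i>j$ cannot be used, since its product would be $p_i+\lambda>0$. Only two kinds of correction from our chain remain:

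- A use of $a_i^\pm$ with $i\le j$. By (10) it requires $p_i\le\frac12$, and it reverses the sign of $x_i$.
- A use of $t_{j+1}$, if $j<m$. By (11) it requires $p_j\ge\frac12-\eta$.

Call a use of $a_i^\pm$ *late* if it occurs after stage $i$. At the end of that stage $p_i\ge\frac12-\eta$. Only triggers can lower $p_i$ afterwards, and by at most $m\eta\delta^2$ in all. Each late use raises $p_i$ by $\delta^2$ and requires $p_i\le\frac12$. So the $i$th pair has at most

$$
\eta\delta^{-2}+m\eta+1\le2\eta\delta^{-2}
$$

late uses. All late uses together therefore raise any one of $p_1,\dots,p_m$ by at most $2m\eta$.

Stage $j$ began with $p_j\le\rho(\frac12+3m\eta)<\frac12$. Just after a use of $a_j^\pm$ we have $p_j\le\frac12+\delta^2$, and otherwise $p_j$ rises only through late uses. Thus a correction of the first kind preserves (S3), and it plainly preserves (S1) and (S2).

The same estimates show that, when $p_j\ge\frac12-\eta$ in stage $j$, the $j$th pair has already been used at least

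$$
\delta^{-2}\left[\tfrac12-\eta-\rho\left(\tfrac12+3m\eta\right)-2m\eta\right]\ \ge\ \delta^{-2}\left[\frac{1-\rho}{2}-6m\eta\right] \tag{14}
$$

times. In particular the coefficient of $z_j$ is at least $1$ when $t_{j+1}$ subtracts $\eta z_j$. After that correction, (S1), (S2) and (S3) hold for stage $j+1$, with $p_{j+1}\le\rho(\frac12+3m\eta)$. This completes the induction.

If the run ends in stage $j$, then (10) gives $p_j>\frac12-\lambda$. For $j<m$, equations (11) and (12) would then give

$$
(t_{j+1},v)<\eta(\lambda-\eta)+\lambda<0,
$$

which contradicts completeness. So all $m$ stages occur. Each ends with $p_j\ge\frac12-\eta$, and each contains at least the number of corrections in (14).

This applies to at least $m-1$ chains. The run therefore has length at least

$$
(m-1)\,m\,\delta^{-2}\left[\frac{1-\rho}{2}-6m\eta\right].
$$

By (2) and (7), this exceeds $(1-\varepsilon)B$ when $T$ is large. The lemma and Theorem 1 are proved.

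## IV TWO ANALOGOUS THEOREMS

The sets in Theorem 1 have exponentially small margins relative to their lengths. When $B$ is only polynomially large, any given order can be simulated efficiently, but finding a good order remains hard.

**Theorem 2:** There is a constant $K'=K'(\varepsilon)$ for which the following is NP-hard. Given an admissible set of $N$ vectors, with $d$, $B$ and the absolute values of all coordinates at most $N^{K'}$, distinguish the case that some complete run has length at most $B^\varepsilon$ from the case that the set is slow.

To prove this, take a formula in conjunctive normal form. Use one counter for each variable, initially $0$, and one counter fixed at $1$. Arrange the nodes in a row, with one link for each variable followed by one link for each clause.

The link for variable $i$ consists of two arcs that are always open. One adds $0$ to $c_i$ and the other adds $1$. The link for a clause has one arc for each literal, open when that literal is true, and these arcs leave the counters unchanged. At every node except the last, place a loop that is always open and changes nothing.

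A computation can halt only at the last node. It can get there if and only if the formula is satisfiable, and then one step per link suffices. The number $A$ is at most the square root of the number of arcs. We may therefore apply the lemma with $T$ polynomial in the number of arcs and greater than four times the number of links. Since $N$ exceeds the number of arcs, the theorem follows.

One may also ask whether Novikoff's bound gives the right order of growth along a family of training sets.

**Theorem 3:** There are $N$ and $d$, depending only on $\varepsilon$, for which no algorithm solves the following promise problem. The input is a list of $N$ vectors, each with $d$ coordinates that are integer polynomials in $T$. It is admissible for all large integers $T$, and $B\to\infty$ as $T\to\infty$. Decide whether the complete runs beginning with $w_1$ have bounded length as $T\to\infty$, or the set is slow for all large $T$.

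For the proof, apply the lemma to a fixed deterministic counter machine whose halting problem, as a function of $c^0$, is undecidable [10]. Leave $T$ as an indeterminate. If the machine halts in $\tau$ steps, then for all large $T$ every complete run beginning with $w_1$ has length $4\tau+2$. Otherwise the set is slow for all $T\ge KA$.

**Remarks:**

(1) Consider any deterministic polynomial-time rule for selecting a violated vector. It may inspect the whole training set and use a vector of maximum margin. This includes any efficient version of the suggestion in [1] to favor long vectors near the interior of the dual cone. Unless P = NP, the rule makes at least $(1-\varepsilon)B$ corrections on infinitely many sets where $B^\varepsilon$ suffice. Otherwise, by part (ii) of the lemma, simulating it for $T+2$ corrections would decide satisfiability.

(2) Every rule whatever comes within a factor $B$ of the shortest complete run. Since $\varepsilon$ is arbitrary, Theorem 2 shows that no polynomial-time rule achieves a factor $B^{a}$ with fixed $a<1$, unless P = NP.

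## V GEOMETRICAL INTERPRETATION

Let $C$ be the cone generated by the training vectors and $C^*$ its dual. The solutions form the interior of $C^*$, and a complete run reaches that interior at a nonnegative integer combination of the generators. When the dimension is small compared with $B$, the mere existence of such a combination costs only about half of Novikoff's bound.

**Proposition:** Every training set in $\mathbb R^d$ has a solution $\sum k_iw_i$, with nonnegative integers $k_i$, such that

$$
\sum_i k_i\le\tfrac12\left(B+\sqrt{dB}\,\right). \tag{15}
$$

To see this, write $v=\sum k_iw_i$ and $n=\sum k_i$, and put $\Psi(k)=\|v\|^2-Mn$. Since $\|v\|\ge n\gamma$,

$$
\Psi(k)\ge\gamma^2\left[(n-B/2)^2-B^2/4\right]. \tag{16}
$$

Hence $\Psi$ attains its minimum over nonnegative integer vectors, at finitely many points. Choose one with $n$ as large as possible. Increasing $k_i$ by one strictly increases $\Psi$, so

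$$
2(w_i,v)>M-\|w_i\|^2\ge0 .
$$

Thus $v$ is a solution.

To bound $n$ we use the standard device of rounding at random. The point of the convex hull of the $w_i$ nearest the origin has length $\gamma$. It lies in a supporting hyperplane, so by Carathéodory's theorem it is a convex combination $\sum\pi_iw_i$ with at most $d$ nonzero terms. Round the numbers $B\pi_i/2$ independently to neighboring integers, preserving their means. Each has variance at most $1/4$, so the expected value of $\Psi$ is at most $\gamma^2(dB-B^2)/4$. Comparison with (16) gives $(n-B/2)^2\le dB/4$ at the minimum, which proves (15). An orthonormal basis shows that equality can be necessary.

In fixed dimension, then, no lower bound based only on the position of the final vector can exceed $(\frac12+o(1))B$. The chains go beyond this by controlling the order of the corrections. After the first stage of a chain, each correction by a pair has $(w,v)\ge-\frac12(1-\rho)-O(\eta)$. It is thus almost perpendicular to the current weight vector, and $\|v\|^2$ grows at almost the full rate allowed in Novikoff's proof. An orthonormal set achieves this with a new dimension for every correction, whereas a chain reuses a fixed number of dimensions.

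For fixed $N$, the least value of $\sum k_i$ over solutions is an integer program in $N$ variables, and Lenstra's algorithm [12] finds it in polynomial time. The length of the shortest run, by Theorem 1, is PSPACE-hard even to estimate.

In our sets $w_1$ lies on the boundary of $C^*$ and $w_1+w_2$ lies in its interior. Yet error correction cannot form this sum, because neither vector is violated at the other. Adjoining $w_1+w_2$ to a slow set leaves both cones unchanged and reduces the shortest run from at least $(1-\varepsilon)B$ corrections to one.
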